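# The smallest matrix inequality for a symmetric semidefinite program over a subfield of the reals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a finite group act on a finite set $Z$, and let $K$ be a subfield of $\mathbb R$. We determine the least order of a linear matrix inequality, with coefficients in $K$ and without auxiliary variables, that describes the invariant positive semidefinite $Z\times Z$ matrices. It equals
$$s(V)-s(V^-),$$
where $V=K^Z$, the module $V^-$ arises from $V$ by deleting one copy of each irreducible constituent, and $s$ denotes the dimension of the space of invariant symmetric bilinear forms. A compression of the regular $*$-representation attains the minimum. We also determine the possible block orders, and the effect of entrywise nonnegativity constraints.

If the commutant has dimension at most $d$, the largest ratio between the rational and the real minimum is $d^{1/3+o(1)}$. For some groups the real minimum is $o(d)$, while over $\mathbb Q$ the order $d$ of the regular $*$-representation is optimal up to a factor $2+o(1)$.

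## 1. Introduction

The starting point of this paper is the work of de Klerk, Pasechnik, and Schrijver [9] on problems

$$(1)\qquad \min\{\mathrm{tr}(CX)\mid X\succeq0,\ X\ge0,\ \mathrm{tr}(A_jX)=b_j\text{ for all }j\}$$

whose data are invariant under a finite group $G$ permuting the index set $Z$. Here $\succeq0$ means positive semidefinite, and $\ge0$ means entrywise nonnegative. One may restrict $X$ to the commutant $\mathcal A$, the algebra of real matrices commuting with the action. The regular $*$-representation of [9] then replaces $X\succeq0$ by a matrix inequality of order $d:=\dim\mathcal A$. After a diagonal scaling, its coefficients are integers.

Block-diagonalization [7], [12] usually gives a smaller order, and it is regarded in [9] as the most economical representation. However, it may introduce irrational numbers, which are an obstacle to exact verification (cf. [3], [8]). Moreover, a matrix inequality need not come from a representation of $\mathcal A$ at all. So we ask: *what is the least possible order if the coefficients must be rational, or must lie in a given field $K\subseteq\mathbb R$?*

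To make this precise, let $\mathcal S$ be the space of symmetric matrices in $\mathcal A$. As in [9], its dimension is denoted by $d_{\rm reduced}$. It has a basis of $\{0,1\}$-matrices $S_1,S_2,\ldots$ with disjoint supports. Put

$$(2)\qquad \mathcal P:=\{X\in\mathcal S\mid X\succeq0\},\qquad \mathcal N:=\{X\in\mathcal P\mid X\ge0\}.$$

A *pencil over $K$* of *order* $N$ is a linear map $M$ from $\mathcal S$ to the real symmetric $N\times N$ matrices such that each $M(S_a)$ has its entries in $K$. Pencils $M_1,\ldots,M_k$ *describe* $\mathcal P$ if

$$(3)\qquad X\succeq0\iff M_1(X)\succeq0,\ldots,M_k(X)\succeq0$$

for all $X\in\mathcal S$. They *describe* $\mathcal N$ if (3) holds for all $X\in\mathcal S$ with $X\ge0$. The latter is what a reduction of (1) needs in order to be valid for all invariant data, as the equations can fix $X$. Constant terms in the pencils would not help, since they disappear on passing to the recession cone. We do not allow auxiliary variables.

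For a $KG$-module $W$, let $s(W)$ be the dimension of the space of invariant symmetric bilinear forms on $W$. Let $V:=K^Z$, so that $s(V)=d_{\rm reduced}$. Let $V^-$ be obtained from $V$ by deleting one copy of each irreducible constituent. Our main result is that the least order of a pencil over $K$ describing $\mathcal P$ is

$$(4)\qquad \nu_K:=s(V)-s(V^-).$$

For $\mathcal N$ the answer is $\nu_K-1$ if $G$ is transitive, and $\nu_K$ otherwise.

The construction is given in Section 2. The main work is the lower bound (Sections 3 and 4). It turns an arithmetic fact, that a nonzero matrix over a division algebra cannot have small rank after extension of scalars, into a bound on the order of an arbitrary pencil. In Section 5 we compare $\nu_{\mathbb Q}$ with $\nu_{\mathbb R}$. We use standard facts on semisimple algebras, for which we refer to [13].

## 2. Compressing the regular $*$-representation

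Write $\mathcal A_K,\mathcal S_K$ and $\mathcal A_{\mathbb C},\mathcal S_{\mathbb C}$ for the analogues of $\mathcal A,\mathcal S$ with entries in $K$ and in $\mathbb C$. (So $\mathcal S_{\mathbb C}$ consists of complex symmetric matrices.) We decompose the commutant first over $K$ and then over $\mathbb R$.

Let $V\cong\bigoplus_{i\in\mathcal I}V_i^{m_i}$, where the $V_i$ are pairwise nonisomorphic irreducible $KG$-modules and $m_i\ge1$. Then $\mathcal A_K=\bigoplus_i\mathcal A_i$. Here $\mathcal A_i$ is closed under transposition and is isomorphic to the algebra of $m_i\times m_i$ matrices over a division algebra $D_i$. Put $\delta_i:=\dim_KD_i$.

Each $V_i$ has a positive definite invariant form, so it is self-dual. Hence the invariant bilinear forms on $V_i$ form a space of dimension $\delta_i$, and $s(V_i^m)=m\,s(V_i)+\binom m2\delta_i$. Define

$$(5)\qquad \nu_i:=s(V_i^{m_i})-s(V_i^{m_i-1})=s(V_i)+(m_i-1)\delta_i.$$

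Then $\nu_K=\sum_i\nu_i$.

Let $\varepsilon_\sigma$ ($\sigma\in\Sigma$) be the primitive central idempotents of $\mathcal A$. They are symmetric. Each *block* $\varepsilon_\sigma\mathcal A$ is isomorphic to $\mathbb F^{n\times n}$ for some $n$ and some $\mathbb F\in\{\mathbb R,\mathbb C,\mathbb H\}$. The isomorphism can be chosen so that transposition becomes conjugate transposition $*$. The trace then becomes a positive multiple of the real part of the trace.

We write $X_\sigma$ for the image of $\varepsilon_\sigma X$. So $X\in\mathcal S$ is positive semidefinite if and only if all $X_\sigma$ are. Each block lies in the real span of exactly one $\mathcal A_i$, and this partitions $\Sigma$ into sets $\Sigma_i$.

Scalars act on $\mathbb F^n$ from the right, and ranks of matrices in $\mathbb F^{n\times n}$ are taken over $\mathbb F$. Let $\mathcal H_n$ be the real space of Hermitian matrices in $\mathbb F^{n\times n}$, and let $f:=\dim_{\mathbb R}\mathbb F$. For $1\le j\le n$ put

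$$(6)\qquad r(j):=\dim\mathcal H_n-\dim\mathcal H_{n-j}=\sum_{a=1}^j\bigl(1+f(n-a)\bigr).$$

We write $r_\sigma(j)$ if the block has to be specified.

For each $i$, choose a submodule of $V$ isomorphic to $V_i$, and let $\Pi_i\in\mathcal A_i$ be the orthogonal projection onto it. Define

$$(7)\qquad e_\sigma:=\operatorname{rank}(\Pi_i)_\sigma\qquad(\sigma\in\Sigma_i).$$

Finally, let $\Gamma$ be the group of automorphisms of $\mathbb C$ that fix $K$ pointwise. Its fixed field is $K$. It acts entrywise on vectors and matrices.

**Lemma 1.** *For each $i\in\mathcal I$:*

(i) *$\Gamma$ permutes the $\varepsilon_\sigma$ with $\sigma\in\Sigma_i$ transitively;*

(ii) *$\operatorname{rank}X_\sigma\ge e_\sigma\ge1$ for each nonzero $X\in\mathcal A_i$ and each $\sigma\in\Sigma_i$;*

(iii) *$\nu_i=\dim_K\mathcal S_K\Pi_i=\sum_{\sigma\in\Sigma_i}r_\sigma(e_\sigma)$.*

**Proof.** (i) The symmetric elements in the centre of $\mathcal A_i$ form a finite field extension $F$ of $K$. Its real span is $\bigoplus_{\sigma\in\Sigma_i}\mathbb R\varepsilon_\sigma$. So these $\varepsilon_\sigma$ are the primitive idempotents of $F\otimes_K\mathbb C$. They correspond to the $K$-embeddings $F\to\mathbb C$, on which $\Gamma$ is transitive.

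(ii) As a matrix over $D_i$, the projection $\Pi_i$ has rank 1. Hence $\Pi_i=YXY'$ for some $Y,Y'\in\mathcal A_i$, which gives the first inequality. The second holds since $\Pi_i$ generates $\mathcal A_i$ as a two-sided ideal.

(iii) Consider the map $Y\mapsto Y\Pi_i$ on the symmetric elements of $\mathcal A_i$. Its kernel consists of the invariant symmetric forms on $V_i^{m_i}$ whose radical contains the chosen copy of $V_i$. So the kernel has dimension $s(V_i^{m_i-1})$, and the image has dimension $\nu_i$.

Over $\mathbb R$, the map splits over the blocks. In block $\sigma$, its kernel consists of the Hermitian matrices vanishing on a fixed subspace of dimension $e_\sigma$. So there its image has dimension $r_\sigma(e_\sigma)$. ∎

Choose a basis $U_1,\ldots,U_{\nu_i}$ of $\mathcal S_K\Pi_i$, and define

$$(8)\qquad R_i(X):=\bigl(\mathrm{tr}(U_a^TXU_b)\bigr)_{a,b=1}^{\nu_i}\qquad(X\in\mathcal S).$$

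This is a pencil over $K$. The regular $*$-representation maps $X$ to left multiplication by $X$ on $\mathcal A$, and $R_i(X)$ is the quadratic form of this operator restricted to $\mathcal S\Pi_i$.

**Theorem 1.** *For $X\in\mathcal S$, one has $R_i(X)\succeq0$ if and only if $X_\sigma\succeq0$ for all $\sigma\in\Sigma_i$.*

**Proof.** The condition $R_i(X)\succeq0$ says that $\mathrm{tr}(U^TXU)\ge0$ for all $U\in\mathcal S\Pi_i$. So sufficiency is clear.

Suppose that $X_\sigma\not\succeq0$ for some $\sigma\in\Sigma_i$. The unit vectors $v$ with $v^*X_\sigma v<0$ form a nonempty open subset of the sphere. As $e_\sigma\ge1$, one of them satisfies $(\Pi_i)_\sigma v\ne0$. Let $Y\in\mathcal S$ be $vv^*$ in block $\sigma$ and zero in the other blocks, and put $U:=Y\Pi_i$. Then $\mathrm{tr}(U^TXU)$ is a positive multiple of $(v^*X_\sigma v)\|(\Pi_i)_\sigma v\|^2$, which is negative. ∎

The same proof works with the identity matrix in place of $\Pi_i$. It shows that the integer pencil

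$$(9)\qquad X\mapsto\bigl(\mathrm{tr}(S_aXS_b)\bigr)_{a,b}$$

of order $d_{\rm reduced}$ describes $\mathcal P$. This is a classical fact on Jordan algebras [5, Section III.2]. Like the method of [9], it requires no decomposition of $V$.

## 3. Quadratic maps into Hermitian matrices

In this section we fix $\mathbb F$ and $n$. For nonzero $v\in\mathbb F^n$, put

$$(10)\qquad T(v):=\{va^*+av^*\mid a\in\mathbb F^n\}.$$

This is the orthogonal complement in $\mathcal H_n$ of $\{Y\mid Yv=0\}$. If $v$ and $v'$ are linearly independent, then

$$(11)\qquad T(v)\cap T(v')=\{vcv'^*+v'\bar cv^*\mid c\in\mathbb F\},$$

as one sees by transforming $v,v'$ to the first two unit vectors.

**Theorem 2.** *Let $E$ be a finite-dimensional real vector space, let $q:E\times E\to\mathcal H_n$ be symmetric and bilinear, and write $q(w):=q(w,w)$. Let $1\le e\le n$. Let $\Omega$ be a nonempty connected open subset of a Euclidean space, and let $u:\Omega\to E$ and $v:\Omega\to\mathbb F^n\setminus\{0\}$ be real-analytic. Suppose that:*

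(a) *$u(\Omega)$ spans $E$;*

(b) *$q(u(z))=v(z)v(z)^*$ and $q(u(z),w)\in T(v(z))$ for all $z\in\Omega$ and $w\in E$;*

(c) *$z\mapsto v(z)\mathbb F$ is a submersion into the projective space of $\mathbb F^n$;*

(d) *$\operatorname{rank}q(w)\ge e$ for some $w\in E$;*

(e) *if $e\ge2$, then $q(w)\succeq0$ for all $w\in E$.*

*Then $\dim E\ge r(e)$.*

**Proof.** We repeatedly use that a matrix depending analytically on a point of a connected open set has its maximum rank on a dense open subset. For instance, by (c), any $j\le n$ vectors $v(z_1),\ldots,v(z_j)$ are independent on a dense open subset of $\Omega^j$.

On $\Omega^j\times\mathbb R^j$ define

$$(12)\qquad \Lambda_j(z,\lambda):=\sum_{a=1}^j\lambda_au(z_a),\qquad \Phi_j(z,\lambda):=q(\Lambda_j(z,\lambda)).$$

As $\Phi_j$ factors through $E$, its differential has rank at most $\dim E$. By (b) and (c), the differential of $\Phi_1=\lambda^2vv^*$ has rank $1+f(n-1)=r(1)$ wherever $\lambda\ne0$. This settles the case $e=1$, so assume $e\ge2$.

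We first show:

$$(13)\qquad\text{if } j\le\min\{e,n-1\},\text{ then some value of }\Phi_j\text{ is a matrix of rank }j.$$

Choose $k\ge n$ and $z_1,\ldots,z_k\in\Omega$ such that the vectors $u_a:=u(z_a)$ span $E$ and any $n$ of the vectors $v_a:=v(z_a)$ are independent. For large $k$, both conditions hold on a dense open subset of $\Omega^k$. By (b) and (11), there is a Hermitian $k\times k$ matrix $C=(c_{ab})$ over $\mathbb F$, with unit diagonal, such that

$$(14)\qquad q\Bigl(\sum_a\lambda_au_a\Bigr)=\sum_{a,b}\lambda_a\lambda_b\,v_ac_{ab}v_b^*\qquad(\lambda\in\mathbb R^k).$$

Take for $\lambda$ the incidence vector of a set of at most $n$ indices. The corresponding $v_a$ are independent. So the corresponding principal submatrix of $C$ has the same rank as (14), and by (e) it is positive semidefinite.

Suppose that (13) fails for $j$. Then all principal submatrices of $C$ of order $j$ are singular. Among the invertible principal submatrices of order less than $j$, choose one of largest order $l$, and let $C'$ be its Schur complement in $C$.

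All principal submatrices of $C$ of order $l+1$ are singular, so $C'$ has zero diagonal. Since $l+2\le j+1\le n$, the $2\times2$ principal submatrices of $C'$ are positive semidefinite. Hence $C'=0$, and so $\operatorname{rank}C=l<e$. As the $u_a$ span $E$, (14) now contradicts (d). This proves (13).

Next we show by induction on $j$:

$$(15)\qquad\text{if } j\le\min\{e,n-1\},\text{ then the differential of }\Phi_j\text{ has rank at least }r(j)\text{ somewhere.}$$

The case $j=1$ was done above, so let $j\ge2$. On the dense open set where $v(z_1),\ldots,v(z_j)$ are independent, define

$$(16)\qquad \Psi(z,\lambda):=\bigl(v(z_1)\mathbb F+\cdots+v(z_j)\mathbb F,\ \Phi_j(z,\lambda)\bigr).$$

The first component lies in the Grassmannian of $j$-dimensional subspaces of $\mathbb F^n$. Let $Q$ be the part of the domain where $\lambda_j=0$. On $Q$, the second component equals $\Phi_{j-1}$ and does not depend on $z_j$. By (c), the derivative of the first component with respect to $z_j$ has rank $f(n-j)$. So by induction there is a point $x\in Q$ at which the differential of $\Psi|_Q$ has rank at least

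$$(17)\qquad r(j-1)+f(n-j)=r(j)-1.$$

Suppose that the differential of $\Psi$ has rank at most $r(j)-1$ everywhere. Then $\Psi$ and $\Psi|_Q$ have the same constant rank near $x$. By the constant rank theorem, $\Psi$ maps some neighbourhood of $x$ into $\Psi(Q)$. On this neighbourhood all values of $\Phi_j$ are matrices of rank less than $j$. By analyticity this holds everywhere, contradicting (13).

So the differential of $\Psi$ has rank at least $r(j)$ on a nonempty open set. By (13), this set meets the dense open set where the matrix $\Phi_j(z,\lambda)$ has rank $j$. There the first component of $\Psi$ is the column space of the second, and hence is a smooth function of it. So there the differentials of $\Psi$ and $\Phi_j$ have the same rank. This proves (15), and hence the theorem if $e\le n-1$.

Finally, let $e=n$, and suppose that $\dim E\le r(n)-1=r(n-1)$. By (15), the differential of $\Lambda_{n-1}$ is surjective somewhere. So the image of $\Lambda_{n-1}$ contains a nonempty open subset of $E$. By (b), (11), and continuity, $\operatorname{rank}q(w)\le n-1$ on this image. Hence this holds on all of $E$, contradicting (d). ∎

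## 4. The minimum order

Let $\mathcal C$ be one of the cones $\mathcal P$ and $\mathcal N$. Put $\mathcal I':=\mathcal I$, except that we omit the index of the trivial module if $\mathcal C=\mathcal N$ and $G$ is transitive.

**Theorem 3.** *There exist pencils over $K$ of orders $N_1,\ldots,N_k$ describing $\mathcal C$ if and only if $\mathcal I'$ can be partitioned into possibly empty sets $\mathcal I_1,\ldots,\mathcal I_k$ such that*

$$(18)\qquad N_j\ge\sum_{i\in\mathcal I_j}\nu_i\qquad(j=1,\ldots,k).$$

**Proof.** Let $J$ be the all-one matrix. The trivial module gives a single block, the *trivial block*. It has $\mathbb F=\mathbb R$ and $e_\sigma=1$, and its order $n$ is the number of orbits of $G$ on $Z$. The matrix $J$ lies in this block and has rank 1 there.

For sufficiency, take direct sums of the pencils $R_i$ of Theorem 1, and add zero rows and columns. If $G$ is transitive, the trivial block gives the condition $\mathrm{tr}(JX)\ge0$, which follows from $X\ge0$.

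For necessity, let $M_1,\ldots,M_k$ describe $\mathcal C$. The common kernel of the matrices $M_j(X)$, $X\in\mathcal S$, is defined over $K$. By restricting to a complement defined over $K$, we may assume that it is zero for each $j$.

*I. The partition.* For $\sigma\in\Sigma$, put

$$(19)\qquad \Delta_\sigma:=\{X\in\mathcal S_{\mathbb C}\mid\varepsilon_\sigma X\text{ is not invertible in }\varepsilon_\sigma\mathcal A_{\mathbb C}\}.$$

For $\mathbb F=\mathbb R,\mathbb C,\mathbb H$, the complexification of $\mathcal H_n$ is the space of symmetric $n\times n$, of all $n\times n$, and of skew-symmetric $2n\times2n$ complex matrices, respectively. Correspondingly, $\Delta_\sigma$ is the zero set of the symmetric determinant, the determinant, or the Pfaffian. So it is an irreducible hypersurface.

Let $B_\sigma$ be the set of $X\in\mathcal P$ such that $X_\sigma$ has rank $n-1$ and all other blocks are positive definite. If $\mathcal C=\mathcal N$, we also require that all entries of $X$ are positive. So $\mathcal C$ and $\mathcal P$ coincide near each point of $B_\sigma$.

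Let $i\in\mathcal I'$ and $\sigma\in\Sigma_i$. Then $B_\sigma\neq\emptyset$. This is clear if $\mathcal C=\mathcal P$. If $\mathcal C=\mathcal N$, take $X$ satisfying the conditions on the blocks, and add a large multiple of $J$. If $\sigma$ is the trivial block, we here choose $\ker X_\sigma\subseteq\ker J_\sigma$, which is possible since then $n\ge2$.

The set $B_\sigma$ is a real-analytic manifold of dimension $\dim\mathcal S-1$ contained in $\Delta_\sigma$. Hence each of its nonempty open subsets is Zariski dense in $\Delta_\sigma$.

For $X\in B_\sigma$, some $M_j(X)$ is singular, as otherwise $X$ would be an interior point of $\mathcal C$. So $\prod_j\det M_j$ vanishes on $\Delta_\sigma$. By irreducibility, some factor $\det M_j$ does. This factor has coefficients in $K$, so by Lemma 1(i) it vanishes on $\Delta_\tau$ for all $\tau\in\Sigma_i$. We put $i$ in $\mathcal I_j$ for one such $j$.

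Now fix $j$, and write $M:=M_j$ and $N:=N_j$. From here on, $\sigma$ ranges over the blocks in $\Sigma_i$ with $i\in\mathcal I_j$. By Lemma 1(iii), we must show that $N\ge\sum_\sigma r_\sigma(e_\sigma)$.

*II. Kernel vectors.* Define a symmetric bilinear map $q:\mathbb R^N\times\mathbb R^N\to\mathcal S$ by

$$(20)\qquad \mathrm{tr}\bigl(Y\,q(u,w)\bigr)=u^TM(Y)w\qquad(Y\in\mathcal S).$$

It maps $K^N\times K^N$ into $\mathcal S_K$. We extend $q$ bilinearly and $M$ linearly over $\mathbb C$, and again write $q(u):=q(u,u)$. Observe that for real $u$:

$$(21)\qquad\text{if }M(X)u=0\text{ and }X\pm\eta Y\in\mathcal C\text{ for some }\eta>0,\text{ then }M(Y)u=0.$$

Indeed, the numbers $u^TM(X\pm\eta Y)u$ are nonnegative and have sum zero. So $u$ is in the kernel of the positive semidefinite matrix $M(X+\eta Y)$. In particular, (21) implies that $M$ is positive definite on the interior of $\mathcal C$, which is nonempty.

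Let $X\in B_\sigma$, let $v$ span $\ker X_\sigma$, and let $u$ be a nonzero real vector in $\ker M(X)$. By (21), $M(Y)u=0$ for all $Y\in\mathcal S$ with $Y_\sigma v=0$. Therefore

$$(22)\qquad\text{for each }w\in\mathbb R^N,\ q(u,w)\text{ lies in block }\sigma\text{ and belongs to }T(v).$$

The linear function $Y\mapsto u^TM(Y)u$ has a local minimum 0 on $\mathcal P$ at $X$. By convexity it is nonnegative on $\mathcal P$, so $q(u)\succeq0$. Also $\mathrm{tr}(Xq(u))=0$, and $q(u)\ne0$ since $M$ is positive definite somewhere. Hence

$$(23)\qquad q(u)_\sigma=\mu vv^*\quad\text{for some }\mu>0.$$

*III. The span of the kernels.* Let $\rho$ be the maximum rank of $M$ on $\Delta_\sigma$, and let $\Delta_\sigma^\circ$ be the Zariski open subset where it is attained. Then $\rho<N$, and $B_\sigma^\circ:=B_\sigma\cap\Delta_\sigma^\circ$ is dense and open in $B_\sigma$. Define

$$(24)\qquad E_\sigma:=\sum_{X\in\Delta_\sigma^\circ}\ker M(X)\subseteq\mathbb C^N.$$

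The sum does not change if $X$ runs only over a nonempty open subset $B$ of $B_\sigma^\circ$. To see this, let a row vector $\ell$ annihilate $\ker M(X)$ for all $X\in B$. Appending the row $\ell$ to $M(X)$ gives a matrix of rank at most $\rho$ for all $X\in B$. By Zariski density, this holds for all $X\in\Delta_\sigma$. So $\ell$ annihilates $E_\sigma$.

In particular, $E_\sigma$ is spanned by real vectors as in part II. Hence $M(Y)E_\sigma=0$ whenever $\varepsilon_\sigma Y=0$. This implies that the sum of the $E_\sigma$ is direct. For if $\sum_\tau u_\tau=0$ with $u_\tau\in E_\tau$, then for all $Y\in\mathcal S$,

$$(25)\qquad M(Y)u_\sigma=M(\varepsilon_\sigma Y)u_\sigma=M(\varepsilon_\sigma Y)\sum_\tau u_\tau=0,$$

and so $u_\sigma=0$. Thus it suffices to prove that $\dim E_\sigma\ge r_\sigma(e_\sigma)$ for each $\sigma$.

*IV. A value of large rank.* Let $i\in\mathcal I_j$. By Lemma 1(i), (19), and (24), the group $\Gamma$ permutes the spaces $E_\sigma$ with $\sigma\in\Sigma_i$. So their sum is $\Gamma$-invariant. Its reduced echelon basis is therefore fixed by $\Gamma$, and lies in $K^N$.

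By (23), $q$ does not vanish identically on this sum. Hence the sum contains a vector $w\in K^N$ with $q(w)\ne0$. By (22), $q(w)\in\mathcal A_i$. Write $w=\sum_{\sigma\in\Sigma_i}w_\sigma$ with $w_\sigma\in E_\sigma$. The $w_\sigma$ are real, since each $E_\sigma$ is closed under complex conjugation. By (22), the component of $q(w)$ in block $\sigma$ is $q(w_\sigma)$. So Lemma 1(ii) gives

$$(26)\qquad \operatorname{rank}q(w_\sigma)_\sigma\ge e_\sigma\qquad(\sigma\in\Sigma_i).$$

*V. Applying Theorem 2.* Fix $\sigma$ and put $E:=E_\sigma\cap\mathbb R^N$. By (22), we can view $q$ on $E\times E$ as a map into $\mathcal H_n$.

The real kernels of $M(X)$, for $X\in B_\sigma^\circ$, form an analytic vector bundle. Let $\Omega$ be a small connected chart of its total space that avoids the zero section. For $z=(X,u)\in\Omega$, put $u(z):=u$. By (23), we can choose $v(z)\in\ker X_\sigma$, analytic in $z$, with $q(u(z))=v(z)v(z)^*$. We check the conditions of Theorem 2 with $e=e_\sigma$.

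Condition (a) holds by part III, since $u(\Omega)$ contains a nonempty open subset of the real kernel of $M(X)$ for each $X$ in a nonempty open subset of $B_\sigma^\circ$. Condition (b) follows from (22).

Conjugating $X_\sigma$ by unitary matrices near the identity keeps $X$ in $B_\sigma$ and moves $\ker X_\sigma$ in every direction. So $X\mapsto\ker X_\sigma$ is a submersion, which gives (c). Condition (d) is (26).

Condition (e) is immediate from (20) if $\mathcal C=\mathcal P$. Let $\mathcal C=\mathcal N$ and $e_\sigma\ge2$. Then $\sigma$ is not the trivial block, so $M(J)E=0$. For $Y\in\mathcal P$ and large $t$ we have $Y+tJ\in\mathcal N$. Hence for $w\in E$,

$$(27)\qquad w^TM(Y)w=w^TM(Y+tJ)w\ge0,$$

and so $q(w)\succeq0$.

Theorem 2 now gives $\dim E\ge r_\sigma(e_\sigma)$, as required. ∎

This answers the question of Section 1:

**Corollary 3a.** *The least order of a pencil over $K$ describing $\mathcal P$ is $\nu_K=s(V)-s(V^-)$. For $\mathcal N$ it is $\nu_K-1$ if $G$ is transitive, and $\nu_K$ otherwise. Every finite system of pencils over $K$ describing $\mathcal P$ contains one of order at least $\max_i\nu_i$.*

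**Proof.** Immediate from Theorem 3 and (5). ∎

So the system $(R_i)_{i\in\mathcal I}$ minimizes both the total order and the largest order for $\mathcal P$. We next compare it with (9) and with block-diagonalization over $K$. By the latter we mean a smallest faithful representation of $\mathcal A_K$ over $K$, which has order $\sum_im_i\delta_i$.

**Corollary 3b.** *One has $\nu_K\le d_{\rm reduced}$, with equality if and only if $K^Z$ is multiplicity-free as a $KG$-module. One has $\nu_K\le\sum_im_i\delta_i$, with equality if and only if no $V_i$ carries a nonzero invariant skew-symmetric form.*

**Proof.** The first difference is $s(V^-)$, which is zero only if $V^-=0$. By (5), the second difference is $\sum_i(\delta_i-s(V_i))$. Its $i$th term is the dimension of the space of invariant skew-symmetric forms on $V_i$. ∎

## 5. Rational versus real coefficients

By Lemma 1(iii), with the $e_\sigma$ defined for $K=\mathbb Q$,

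$$(28)\qquad \nu_{\mathbb Q}=\sum_{\sigma\in\Sigma}r_\sigma(e_\sigma),\qquad \nu_{\mathbb R}=\sum_{\sigma\in\Sigma}r_\sigma(1).$$

Let $\kappa_i$ be the degree of $D_i$ over its centre, so that $D_i$ has dimension $\kappa_i^2$ over that field. This is the Schur index over $\mathbb Q$ of the complex constituents of $V_i$. We have $\Pi_i\mathcal A_i\Pi_i\cong D_i$, and its real span has component $\mathbb F^{e_\sigma\times e_\sigma}$ in block $\sigma$. Hence $e_\sigma=\kappa_i$ if $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $e_\sigma=\kappa_i/2$ if $\mathbb F=\mathbb H$.

So irrational character values alone do not increase the total order. Any gap between $\nu_{\mathbb Q}$ and $\nu_{\mathbb R}$ comes from Schur indices.

Large Schur indices occur for a classical family of metacyclic groups (cf. Amitsur [1]). Let $p$ be a prime, and let $t\ge3$ be a divisor of $p-1$ that is coprime to $(p-1)/t$. Let $g$ have multiplicative order $t$ modulo $p$, and put

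$$(29)\qquad G_{p,t}:=\langle a,b\mid a^p=b^{t^2}=1,\ bab^{-1}=a^g\rangle.$$

We let this group act on itself by left multiplication. Then $d=pt^2$, and $\mathcal A_{\mathbb Q}$ is isomorphic to the rational group algebra, with transposition corresponding to inversion. Let $\varphi$ be Euler's function.

**Theorem 4.** *For this action, $\nu_{\mathbb Q}\ge\frac12(p-1)t\varphi(t)$ and $\nu_{\mathbb R}\le4(p-1)t$.*

**Proof.** Let $\zeta_p$ and $\zeta_t$ be primitive roots of unity of orders $p$ and $t$. Let $\theta$ be the automorphism of $L:=\mathbb Q(\zeta_p,\zeta_t)$ that fixes $\zeta_t$ and maps $\zeta_p$ to $\zeta_p^g$. Sending $a$ to $\zeta_p$ and $b$ to $\beta$ maps the group algebra onto the cyclic algebra

$$(30)\qquad D:=\bigoplus_{k=0}^{t-1}L\beta^k,\qquad \beta^t=\zeta_t,\qquad \beta x=\theta(x)\beta\quad(x\in L).$$

So $D$ is one of the simple components $\mathcal A_i$. By Wedderburn's criterion [13, Section 15.1], $D$ is a division algebra if no $\zeta_t^k$ with $0<k<t$ is a norm $x\theta(x)\cdots\theta^{t-1}(x)$ with $x\in L$.

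Let $\mathfrak p$ be a prime of $L$ above $p$. The prime $p$ splits completely in $\mathbb Q(\zeta_t)$, and $\mathfrak p$ is totally ramified over that field. So $\theta$ fixes $\mathfrak p$, and the residue field has $p$ elements. If $\zeta_t^k$ is the norm of $x$, then $x$ is a unit at $\mathfrak p$ and $\zeta_t^k\equiv x^t\pmod{\mathfrak p}$. Since $\zeta_t$ has order $t$ modulo $\mathfrak p$, it follows that $t$ divides $k(p-1)/t$. Hence $t$ divides $k$, and $D$ is a division algebra.

So $m_i=1$, and $\nu_i$ is the dimension of the space of symmetric elements of $D$. The central element $\zeta_t-\zeta_t^{-1}$ is nonzero and skew, so multiplication by it interchanges the symmetric and the skew elements. Therefore $\nu_i=\frac12\dim_{\mathbb Q}D=\frac12(p-1)t\varphi(t)$.

The group has $t^2$ linear characters. Its other irreducible characters are induced from the abelian subgroup $\langle a,b^t\rangle$; there are $p-1$ of them, each of degree $t$. For each block, $r_\sigma(1)\le fn$, and $fn$ is at most twice the sum of the degrees of the complex irreducible characters belonging to that block. Hence $\nu_{\mathbb R}\le2(t^2+(p-1)t)\le4(p-1)t$. ∎

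**Corollary 4a.** *There is a sequence of transitive actions with $d\to\infty$ for which*

$$(31)\qquad \nu_{\mathbb Q}=(1-o(1))\,d_{\rm reduced}=(\tfrac12-o(1))\,d\qquad\text{and}\qquad\nu_{\mathbb R}=o(d).$$

**Proof.** Let $t$ run over the odd primes. By Dirichlet's theorem, there is a prime $p\equiv1+t\pmod{t^2}$. The group $G_{p,t}$ has odd order, so $d_{\rm reduced}=\frac12(d+1)$. Theorem 4 gives $\nu_{\mathbb Q}\ge\frac12(1-\frac1p)(1-\frac1t)d$ and $\nu_{\mathbb R}\le4d/t$. Corollary 3b gives $\nu_{\mathbb Q}\le d_{\rm reduced}$. ∎

For these groups, the pencil (9) is thus asymptotically optimal over $\mathbb Q$, although far smaller real pencils exist.

**Corollary 4b.** *Over all actions of finite groups whose commutant has dimension at most $d$, the maximum of $\nu_{\mathbb Q}/\nu_{\mathbb R}$ is $d^{1/3+o(1)}$ as $d\to\infty$.*

**Proof.** We use that $\varphi(t)=t^{1-o(1)}$. For the lower bound, choose a prime $p$ between $\frac12d^{1/3}$ and $d^{1/3}$, and put $t:=p-1$. Then $pt^2\le d$, and Theorem 4 gives $\nu_{\mathbb Q}/\nu_{\mathbb R}\ge\varphi(p-1)/8$.

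For the upper bound, (6) gives $r(e)\le e\,r(1)$. So (28) implies $\nu_{\mathbb Q}/\nu_{\mathbb R}\le\max_i\kappa_i$. Benard and Schacher [2] proved that if an irreducible complex character of a finite group has Schur index $\kappa$ over $\mathbb Q$, then its field of values contains a primitive $\kappa$th root of unity. For a constituent of $V_i$, this field is isomorphic to the centre of $D_i$. Hence $d\ge\delta_i\ge\kappa_i^2\varphi(\kappa_i)$, and so $\kappa_i\le d^{1/3+o(1)}$. ∎

Table 1 shows the smallest group in the family, for which $d=63$ and $d_{\rm reduced}=32$. The algebra $D$ is the one in (30).

| $D_i$ | $m_i$ | block-diagonalization over $\mathbb Q$ | minimum over $\mathbb Q$ | minimum over $\mathbb R$ |
|---|---|---|---|---|
| $\mathbb Q$ | 1 | 1 | 1 | 1 |
| $\mathbb Q(\zeta_3)$ | 1 | 2 | 1 | 1 |
| $\mathbb Q(\zeta_9)$ | 1 | 6 | 3 | 3 |
| $\mathbb Q(\sqrt{-7})$ | 3 | 6 | 5 | 5 |
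| $D$ | 1 | 36 | 18 | 10 |
| total | | 51 | 28 | 20 |

Table 1: Orders of pencils describing $\mathcal P$ for the regular action of $G_{7,3}$

## 6. Concluding remarks

We compare the results with earlier work. For $K=\mathbb R$, the compression (8) amounts to testing $v^*X_\sigma v\ge0$ only on vectors with real first coordinate. This device is familiar from matrix descriptions of homogeneous cones (cf. [4]) and of the Euclidean ball. Kummer [10] showed that the ball of dimension $2^k+1$ needs order $2^k+1$, which gives the real minimum for a single complex or quaternionic block with $n=2$. Other lower bounds on real descriptions are due to Saunderson, Parrilo, and Willsky [14] and to Li and Shu [11].

The real case of Theorem 3 uses only the easy case $e=1$ of Theorem 2. Our contribution is the exact dependence on the field, which needs $e\ge2$. The passage from sums of $j-1$ vectors to sums of $j$ vectors in that proof follows the pattern of dimension arguments for secant varieties (cf. [16]). That rational coefficients can be a restriction was shown for sums of squares by Scheiderer [15], and for positive semidefinite rank by Fawzi, Gouveia, and Robinson [6].

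For the crossing number problem in [9], the group is $S_m\times\{-1,+1\}$, whose irreducible rational representations are absolutely irreducible. So for every $K$ we have $\nu_K=\sum_im_i=2d_{\rm reduced}-d$. By the table in [9], this equals $34$, $98$, $294$, $952$ for $m=7,8,9,10$. Hence the integer block-diagonalization of Brosch and Polak [3] has the least order among all pencils describing $\mathcal P$. For one particular objective function, fewer constraints may suffice.

Our lower bounds do not cover formulations with auxiliary variables. We do not expect them to persist there, since rational constraints can force such variables to take irrational values. Also, the pencils (8) require one irreducible $KG$-submodule of each type, and we make no claim about the cost of finding these.
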